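# Looking Back: What Does It Cost Not to Know the Challenger's Power Law?

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** Digalakis et al. (2025) ask when a firm should replace an incumbent model with a challenger trained on a growing dataset. They solve the problem of an oracle that knows a power-law learning curve, and they give implementable rules with regret $O(T^{2/3}\sqrt{\log T})$ over a horizon $T$. We determine how far this regret can be reduced when the curve is a power law with unknown parameters.

**Methodology/results:** We assume that the parameters lie in a known bounded range, that the long-run gain is separated from the per-sample cost, and that the performance of a model trained on $m$ samples has variance $O(1/m)$. If the power law is exact and retraining is free, the minimax regret is $\Theta(\log^2T)$. We also obtain matching bounds when retraining has a per-sample price, and when a monotone curve follows the law only up to a smooth, faster-decaying remainder of known order. The optimal rule looks back: it trains deliberately small models and scores them on a large holdout set. Rules that score each model only on data available around its training time, including all those of Digalakis et al., have worst-case regret $\Omega(T^{2/3}/\log T)$ on exact power laws with exponent $1/2$. The lower bounds assume a moderate per-sample cost and range over all learners with such curves, not only empirical risk minimizers.

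**Managerial implications:** When a power law is credible, the best evidence on when to deploy can come from models that nobody intends to deploy.

## 1. Introduction

A firm that acquires a new data source must train a challenger model on the few records that contain the new features. Waiting improves the challenger but shortens its useful life. Digalakis, Pérignon, Saurin and Sentenac (2025), henceforth DPSS, formalize this trade-off and prove two main results. First, if the challenger's advantage after $m$ samples is $g^*-g_0m^{-\alpha}$, an oracle that switches does so at a time of order $T^{1/(1+\alpha)}$. Second, for empirical risk minimization (ERM) over a class of finite VC dimension, rules that stop near time $T^{2/3}$ and decide reliably have regret $O(T^{2/3}\sqrt{\log T})$.

In the first result, the exponent determines the right time to stop. In the second, the rules stop on the same scale whatever the exponent is. This leads to our question: *if the curve is a power law, can the firm learn the oracle's time before that time has passed, and at what cost?*

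There is a natural obstacle. At time $t$, the current challenger falls short of its limit by about $t^{-\alpha}$, while validation noise can be of order $t^{-1/2}$. For $\alpha>1/2$, the shortfall disappears below the noise. However, a model trained on $m\ll t$ samples has a much larger shortfall, which can be measured with the same precision $t^{-1/2}$. The firm had such models early on, when it lacked the data to score them. We show that returning to them can reduce the regret from $T^{2/3-o(1)}$ to $\log^2T$, and no further.

### 1.1. Contributions and Outline

Our results concern monotone, approximately power-law curves with bounded parameters, $O(1/m)$ training variance and a margin from break-even (Assumption 1).

*(i)* We find the minimax regret up to constant factors (Theorems 1 and 2). It depends on the learning exponent, the accuracy of the power law, and whether retraining is free.

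*(ii)* We construct exact power-law instances that defeat every *forward-only* rule, a class containing all the algorithms of DPSS (Theorem 3). A forward-only rule with regret $T^{2/3+o(1)}$ on each of these instances cannot improve the exponent on any one of them.

*(iii)* We give a rule with four decision epochs that attains the minimax rate. For exact power laws and free retraining, a preliminary test also preserves the DPSS guarantee on each fixed instance that their theorem covers (Corollary 1).

Section 2 states the model, Section 3 the results and Section 4 the algorithm. Section 5 concludes. All proofs are in the Electronic Companion (EC).

### 1.2. Related Literature

The closest work is DPSS, from which we take the model, the oracle and its first-order condition. They prove no regret lower bound, and their regret analysis does not use the power law. Three other streams are relevant.

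**Learning curves and data collection.** Fitting a power law to models trained on subsamples is established practice (Cortes et al. 1993, Mukherjee et al. 2003). Last (2009), Mahmood et al. (2022) and Shanmugam et al. (2022) use such fits to decide how much data to collect. To our knowledge, this literature gives no minimax regret rates for the stopping decision. Cella et al. (2020) prove regret bounds for selecting among power-law learners, with a known exponent and one noisy observation per training size.

**Sequential estimation.** Robbins (1959) compared stopping rules with the best fixed sample size for estimating a mean. The risk there decays at the known rate $1/t$. Bounded regret is attainable (Chow and Martinsek 1982), and local minimax bounds are known (Woodroofe 1985). Our staged design follows the idea of triple sampling (Hall 1981). In our problem the decay rate is itself unknown and must be learned by running the learner.

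**Extrapolation of power laws.** Our remainder condition and the pair of curves in our lower bound are adapted from tail-index estimation (Hall and Welsh 1984). Extrapolation multiplies an error in the exponent by a logarithm. This effect is familiar for extreme quantiles (Weissman 1978) and for scaling laws (Zhao and Ren 2026).

## 2. Problem and Model Formulation

### 2.1. Defining the problem setting

We use the finite-horizon model of DPSS with one sample per period. The samples $(X_i,Y_i)$ are i.i.d., the gain $\ell$ takes values in $[-1,1]$, and $f_I$ is the incumbent. The *score* of a model $f$ on $(x,y)$ is $\ell(f(x),y)-\ell(f_I(x),y)$. Its *gap* $g(f)$ is its expected score.

The learner is a black box that maps a training set to a model, possibly using fresh internal randomness. Let $f_m$ be its output on $m$ i.i.d. samples. The learning curve is $G(m)=\mathbb E\,g(f_m)$. An *instance* specifies the data distribution, the incumbent and the learner.

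At time $t$, an algorithm may train on any nonempty subsets of the first $t$ samples and inspect the results. At some time $\tau\le T$, it either switches or discards.

### 2.2. Defining the value functions and regret

Let $c\ge0$ be the per-sample cost and $c_s\ge0$ the switching cost. A training run on $m$ samples costs $c_{\rm tr}m$. The main setting of DPSS has $c_{\rm tr}=0$, and their case study has $c_{\rm tr}>0$. Switching at time $t$ is worth
$$V(t)=-cT-c_s-c_{\rm tr}t+(T-t)G(t).$$
The oracle earns $V^*=\max\{0,\max_{1\le t\le T}V(t)\}$.

Let $S$ be the total size of an algorithm's training runs, excluding the deployed one. The algorithm earns $V(\tau)-c_{\rm tr}S$ if it switches and $-c\tau-c_{\rm tr}S$ if it discards. Its regret $R(T)$ is the expected shortfall from $V^*$. This shortfall is nonnegative on every sample path.

Thus both the oracle and the algorithm are credited with the value of the curve at their switching time. Luck in the final training run is not counted. If $g(f_m)$ is deterministic, there is no such luck.

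### 2.3. Defining the class of instances

Fix $0<a<A$, $\kappa\in(0,1)$, $B,D>0$ and $\gamma\in(\max\{A,1/2\},\infty]$. Let $\Pi=[\kappa,1/\kappa]^2\times[a,A]$.

**Assumption 1 (The class $\mathcal P_\gamma$).**

- **(A1)** $G$ is nondecreasing and $G(m)=g^*-g_0m^{-\alpha}+r(m)$ with $(g^*,g_0,\alpha)\in\Pi$. The remainder satisfies $r(m)\to0$ and $|r(m+1)-r(m)|\le Bm^{-\gamma-1}$. For $\gamma=\infty$ we require $r\equiv0$.
- **(A2)** $\operatorname{Var}g(f_m)\le D/m$ for all $m$.
- **(A3)** $|g^*-c|\ge\kappa$.

For $\gamma=\infty$, (A1) is Assumption 1 of DPSS with bounded parameters. For finite $\gamma$, it implies $|r(m)|\le3Bm^{-\gamma}$. Condition (A2) holds, for some $D$, for ERM over any VC class of binary classifiers, since the uniform deviation has second moment $O(1/m)$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Condition (A3) excludes break-even instances, so that the difficulty lies in the timing.

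We write $L=\log T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on the class and the costs. In lower bounds they may also depend on the fixed exponents and on the ratio $\lambda$ defined below. All statements are for sufficiently large $T$.

## 3. Theoretical Developments

### 3.1. How small can the regret be?

Let $t_\alpha=T^{1/(1+\alpha)}$ and $\theta=\alpha/\gamma\in[0,1)$. Define a pilot size and a rate by
$$s_\alpha=\begin{cases}t_\alpha,&c_{\rm tr}=0,\\ (t_\alpha L^2)^{1/(2-\theta)},&c_{\rm tr}>0,\end{cases}\qquad\qquad \mathcal R_\alpha=t_\alpha L^2s_\alpha^{\theta-1}.$$
Explicitly, $\mathcal R_\alpha$ takes the following values.

| | Free retraining | Priced retraining |
|---|---|---|
| Exact power law | $\log^2T$ | $T^{1/(2+2\alpha)}\log T$ |
| Remainder of order $m^{-\gamma}$ | $T^{\alpha/(\gamma(1+\alpha))}\log^2T$ | $\big(T^{1/(1+\alpha)}\log^2T\big)^{\gamma/(2\gamma-\alpha)}$ |

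**Theorem 1 (Upper bound).** *The algorithm of Section 4, given $T$, the costs and $(a,A,\kappa,B,\gamma)$, has $R(T)\lesssim\mathcal R_\alpha$ on every instance of $\mathcal P_\gamma$, where $\alpha$ is the instance's exponent.*

The rate arises as follows. A pilot of $s$ samples, with models of size $m$, estimates the exponent with error about $m^\alpha(s^{-1/2}+m^{-\gamma})$. The best choice is $m\approx s^{1/(2\gamma)}$. Extrapolation multiplies this error by $L$, and a relative timing error $x$ costs about $t_\alpha x^2$. When retraining is priced, this loss is balanced against the pilot's cost $c_{\rm tr}s$.

**Remark 1.** For $\gamma=\infty$, the last pilot trains on one, two and four samples, which takes the power law very literally. A finite $\gamma$ only requires the law to emerge as $m$ grows. For example, $\alpha=1$ and $\gamma=2$ give regret $T^{1/4}L^2$ with free retraining and $T^{1/3}L^{4/3}$ with priced retraining.

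### 3.2. Can any algorithm do better?

For the lower bounds, set $b=1/(8+8A)$. We assume $c\le1/4$ and $\kappa\le b$, which ensures that the class contains our examples.

**Theorem 2 (Lower bound).** *Suppose $c\le1/4$ and $\kappa\le b$, and fix $\alpha\in[a,A)$.*

*(a) For every algorithm and all large $T$, some instance of $\mathcal P_\gamma$ with exponent $\alpha+o(1/L)$ has $R(T)\gtrsim\mathcal R_\alpha$. If $c_{\rm tr}=0$, this holds even when the learner is known and $g(f_m)$ is deterministic.*

*(b) Suppose also that $\gamma=\infty$, $c_{\rm tr}=0$, $\alpha>1$ and $D\ge1/2$. Then the bound $R(T)\gtrsim\log^2T$ holds already for instances with gains in $\{-1,1\}$ and a known ERM learner over a class of VC dimension one.*

Changing $\alpha$ by $o(1/L)$ does not change the order of $\mathcal R_\alpha$. Every entry of the table is therefore optimal, including its logarithmic factor. Part (b) shows that $\log^2T$ cannot be beaten even when the assumptions of both main DPSS results hold together.

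### 3.3. Is it necessary to look back?

**Definition 1.** An algorithm is *forward-only* if there is a constant $\lambda\ge1$, independent of $T$, such that it learns about the instance only through:

- the incumbent's gains $\ell(f_I(X_i),Y_i)$;
- the gains $\ell(f(X_i),Y_i)$ of models $f$ trained on at least $i/\lambda$ samples.

Such an algorithm may retrain in every period, cross-validate, and fit any curve to its history. It may not score a small model on data that arrive much later. The one-shot, greedy and look-ahead rules of DPSS are all forward-only, because each trains on a fixed fraction of the available data and validates on the rest.

**Theorem 3 (Limits of forward-only evaluation).** *Suppose $c\le1/4$ and $\kappa\le b$.*

*(a) Fix $\alpha\in[a,A]$. For every forward-only algorithm and all large $T$, some instance of $\mathcal P_\infty$ with exponent $\alpha$ and $g^*=1/2$ has*
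$$R(T)\gtrsim\begin{cases}T^{2\alpha/(1+\alpha)},&\alpha<1/2,\\ T^{2/3}/\log T,&\alpha=1/2,\\ T^{1/(1+\alpha)},&\alpha>1/2.\end{cases}$$

*(b) Suppose $a\le1/2<A$. There are instances $J_\alpha\in\mathcal P_\infty$, one for each exponent $\alpha\in(1/2,A]$ and not depending on $T$, with the following property. If a forward-only algorithm has $R(T)\le T^{2/3+o(1)}$ on each $J_\alpha$, then it has $R(T)\ge T^{2/3-o(1)}$ on each $J_\alpha$.*

The one-shot rule of DPSS, run at time $T^{2/3}$, satisfies the hypothesis of (b). In this sense its exponent cannot be improved within the forward-only class. With free retraining, Theorem 1 gives $O(\log^2T)$ on the same instances.

The learner in these instances is purpose-built and is not ERM over a fixed VC class. The gains of successive challengers on a test point form a Markov chain that is redrawn with probability $1/m$ at training size $m$. This realizes the power law exactly while keeping the comparison of sizes $m$ and $2m$ noisy at every scale.

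## 4. Algorithm Design

For $p=(g^*,g_0,\alpha)\in\Pi$, let $\Gamma_p(m)=g^*-g_0m^{-\alpha}$. Let $t^\dagger(p)$ be the minimizer over $(0,T]$ of
$$\Lambda(t)=(g^*+c_{\rm tr})t+(T-t)g_0t^{-\alpha}.$$
This is the oracle's continuous switching time when $r\equiv0$.

### 4.1. Look-Back Evaluation (LBE) Algorithm

The subroutine $\mathrm{Pilot}(m,K)$ proceeds as follows.

1. Collect $8mK$ new samples. Cut the first half into $K$ blocks of size $4m$, and hold out the second half.
2. For each $j\in\{m,2m,4m\}$, train a model on the first $j$ samples of each block. Let $\widehat G(j)$ be the average score of these $K$ models on the whole holdout set.
3. Choose $\hat p\in\Pi$ to minimize $\max_j|\widehat G(j)-\Gamma_{\hat p}(j)|$. Return its exponent $\hat\alpha$ and the time $\hat t=t^\dagger(\hat p)$.

A pilot's training runs have total size $7mK$. Fix an integer $m_1$ with $\kappa^{-1}m_1^{-a}+3Bm_1^{-1/2}\le\kappa/2$.

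**Algorithm 1 (LBE).**

1. *Screen.* Run $\mathrm{Pilot}(m_1,\lceil128L/\kappa^2\rceil)$. If $\widehat G(m_1)<c$, DISCARD.
2. *Locate.* Let $m_2=\lceil T^{1/(4(A+1)(A+2))}\rceil$. Run $\mathrm{Pilot}(m_2,\lceil m_2^{2A+3}\rceil)$ and call its output $(\tilde\alpha,\tilde t)$.
3. *Refine.* Let $s=\tilde t/32$ if $c_{\rm tr}=0$, and $s=(\tilde tL^2)^{1/(2-\tilde\alpha/\gamma)}$ otherwise. Let $m_3=\lceil s^{1/(2\gamma)}\rceil$. Run $\mathrm{Pilot}(m_3,\lceil s/m_3\rceil)$ and call its time estimate $\hat t$.
4. *Deploy.* Project $\hat t$ onto $[\tilde t/2,2\tilde t]$ and round up to obtain $\tau$. At time $\tau$, train on all samples and SWITCH.

### 4.2. Guarding Against a Wrong Curve

LBE relies on (A1). For exact power laws, a short preliminary test gives some protection.

**Corollary 1.** *Let $c_{\rm tr}=0$. One algorithm has regret $O(\log^2T)$ uniformly on $\mathcal P_\infty$, and regret $O(T^{2/3}\sqrt{\log T})$ on each fixed instance in which the gains lie in $\{-1,1\}$ and the learner is ERM over a VC class of binary classifiers containing $f_I$.*

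The second guarantee is not uniform. The horizon from which it applies depends on the instance.

## 5. Conclusion

Away from break-even, and with $O(1/m)$ training variance, not knowing the parameters of an exact power law costs $\Theta(\log^2T)$ when retraining is free. Forward-only evaluation can cost $T^{2/3-o(1)}$ on the same curves.

*Managerial implications.* An evaluation policy should specify which training sizes are evaluated, in addition to how often. In our examples, no frequency of forward-only evaluation replaces scoring small models on later data. The value of doing so declines as the power law becomes less accurate.

*Future research.* Our rates are asymptotic, the constants are not tuned, and we report no experiments. LBE needs the remainder order $\gamma$, and we have not determined the cost of adapting to it. We also leave open whether Theorem 3 and the remaining cases of Theorem 2 hold for ERM over a fixed VC class.

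---

# Electronic Companion

## EC.1. The Oracle and the Cost of Mistiming

**Lemma EC.1.** *Uniformly over $\Pi$, the minimizer $t^\dagger$ is unique and $t^\dagger\asymp t_\alpha$. Moreover, $u=\log t^\dagger$ satisfies*
$$\frac{\partial u}{\partial\log g_0}=\frac{1+o(1)}{1+\alpha},\qquad \frac{\partial u}{\partial\alpha}=-\frac{1+o(1)}{1+\alpha}\log t_\alpha,\qquad \Big|\frac{\partial u}{\partial g^*}\Big|\lesssim1.$$

*Proof.* On $(0,T]$,
$$\Lambda''(t)=\alpha g_0t^{-\alpha-2}\big((1+\alpha)T+(1-\alpha)t\big)\asymp Tt^{-\alpha-2}.\tag{1}$$
Also $\Lambda'(0^+)=-\infty$, and $\Lambda'(T)>0$ for large $T$. As in DPSS, $t^\dagger$ is therefore the unique solution of
$$(g^*+c_{\rm tr})t^{1+\alpha}=g_0\big(\alpha T+(1-\alpha)t\big).$$
The right side is of order $T$, so $t^\dagger\asymp t_\alpha=o(T)$. In logarithms, the equation reads
$$(1+\alpha)u+\log(g^*+c_{\rm tr})-\log g_0-\log\big(\alpha T+(1-\alpha)e^u\big)=0.$$
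At the solution, the left side has derivative $1+\alpha+o(1)$ in $u$ and derivative $u+O(1)$ in $\alpha$. Implicit differentiation gives the claims. $\square$

Put $Q(t)=\min\{(t-t^\dagger)^2/t^\dagger,\ |t-t^\dagger|\}$ and $\omega=t_\alpha^\theta\ge1$. Since $s_\alpha\le t_\alpha$ for large $T$,
$$\omega\le\mathcal R_\alpha/L^2.\tag{2}$$

**Lemma EC.2.** *There are constants $c_1,C>0$ such that every instance of $\mathcal P_\gamma$ with $g^*>c$ satisfies $V^*\ge\kappa T/2$ and, for integer $t$,*
$$V^*-V(t)\ge c_1Q(t)-C\omega\quad\text{if }1\le t\le T,$$
$$V^*-V(t)\le C\big(Q(t)+\omega\big)\quad\text{if }t^\dagger/4\le t\le4t^\dagger.$$

*Proof.* Let $e(t)=(T-t)r(t)$, so that
$$V(t)=(g^*-c)T-c_s-\Lambda(t)+e(t).$$
Put $t^\circ=\lceil t^\dagger\rceil$ and $\bar V=(g^*-c)T-c_s-\Lambda(t^\dagger)+e(t^\circ)$. Note that $\Lambda(t^\dagger)+|e(t^\circ)|\lesssim t^\dagger$. We first prove both inequalities with $\bar V$ in place of $V^*$.

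By (1), $\Lambda''\gtrsim1/t^\dagger$ on $(0,4t^\dagger]$ and $\Lambda''\lesssim1/t^\dagger$ on $[t^\dagger/4,T]$. With convexity, this gives $\Lambda(t)-\Lambda(t^\dagger)\ge2c_1Q(t)$ on $(0,T]$ for some $c_1\in(0,1]$. It also gives $\Lambda(t)-\Lambda(t^\dagger)\lesssim Q(t)$ on $[t^\dagger/4,4t^\dagger]$.

Let $t_0=\lceil\eta t^\dagger\rceil$ for a constant $\eta\le1/8$. For $t\le t_0$, monotonicity and $G(t_0)>0$ give
$$V(t)\le(g^*-c)T-c_s-T\big(g^*-G(t_0)\big).$$
For large $T$, the subtracted term is at least $\frac12g_0Tt_0^{-\alpha}\gtrsim\eta^{-a}t^\dagger$, with an implied constant independent of $\eta$. Fix $\eta$ small enough that $\bar V-V(t)\ge t^\dagger\ge Q(t)$ for all $t\le t_0$.

Now let $t\ge t_0$. If $\gamma=\infty$, then $e\equiv0$. Otherwise (A1) gives $|e(t+1)-e(t)|\lesssim Tt^{-\gamma-1}\lesssim(t^\dagger)^{\alpha-\gamma}$. Hence
$$|e(t)-e(t^\circ)|\le C\big(|t-t^\dagger|+1\big)(t^\dagger)^{\alpha-\gamma}\le c_1Q(t)+C'\omega.$$
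For $|t-t^\dagger|\le t^\dagger$, the last step uses the AM–GM inequality and $1-2(\gamma-\alpha)\le\theta$, which holds because $\gamma>1/2$. For larger $t$ it uses $(t^\dagger)^{\alpha-\gamma}\to0$.

This proves both inequalities for $\bar V$. The first, together with the second at $t=t^\circ$, gives $|\max_tV(t)-\bar V|\lesssim\omega$. Since $\bar V\ge\kappa T-o(T)$, the lemma follows. $\square$

## EC.2. Proofs of the Upper Bounds

For a pilot, let $\mathrm{err}=\max_j|\widehat G(j)-G(j)|$. Let $\bar r(m)=\sup_{j\ge m}|r(j)|$.

**Lemma EC.3.** *On $\mathcal P_\gamma$, $\mathrm{Pilot}(m,K)$ with $m\le T$ satisfies*
$$\mathbb E\,\mathrm{err}^2\le\frac{3(D+1)}{mK},\qquad \mathbb P(\mathrm{err}\ge x)\le12e^{-Kx^2/32},\tag{3}$$
$$L|\hat\alpha-\alpha|+|\log(\hat t/t^\dagger)|\lesssim Lm^\alpha\big(\mathrm{err}+\bar r(m)\big).\tag{4}$$

*Proof.* Fix $j$. The gaps of the $K$ models are i.i.d. in $[-2,2]$, with mean $G(j)$ and variance at most $D/m$. Given the models, $\widehat G(j)$ averages $4mK$ i.i.d. variables in $[-2,2]$ whose mean is the average of these gaps. Adding the two variances and summing over $j$ gives the first bound in (3). Hoeffding's inequality, applied to each of the two averages with deviation $x/2$, gives the second.

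For (4), the choice of $\hat p$ implies
$$\zeta:=\max_j|\Gamma_{\hat p}(j)-\Gamma_p(j)|\le2\big(\mathrm{err}+\bar r(m)\big).$$
Put $z=\zeta m^\alpha$. We claim that
$$|\hat\alpha-\alpha|\lesssim z,\qquad|\log(\hat g_0/g_0)|\lesssim Lz,\qquad|\hat g^*-g^*|\lesssim z.\tag{5}$$
Since $\Pi$ is compact, we may assume that $z$ is below a small constant. The increments
$$\Delta_1=\Gamma_p(2m)-\Gamma_p(m)=g_0m^{-\alpha}(1-2^{-\alpha}),\qquad \Delta_2=\Gamma_p(4m)-\Gamma_p(2m)=2^{-\alpha}\Delta_1$$
are both of order $m^{-\alpha}$. Their counterparts for $\hat p$ differ from them by at most $2\zeta$, so $|\log(\hat\Delta_i/\Delta_i)|\lesssim z$.

As $\alpha=\log_2(\Delta_1/\Delta_2)$, the first bound in (5) follows. The formula for $\Delta_1$ then shows that $\log(\hat g_0m^{-\hat\alpha})$ and $\log(g_0m^{-\alpha})$ differ by $O(z)$. This gives the second bound because $\log m\le L$. It gives the third because $g^*=\Gamma_p(m)+g_0m^{-\alpha}$. Finally, (5) and Lemma EC.1 imply (4). $\square$

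**Proof of Theorem 1.**

*Feasibility.* Steps 1 and 2 use $O(\sqrt{t_A})$ samples. On every path we have $t_A\lesssim\tilde t\lesssim t_a$, $s\le\tilde t/32$ and $m_3=o(s)$. Step 3 uses at most $8(s+m_3)$ samples. All pilots therefore end before time $\tilde t/2$, and $\tau\le T$. The shortfall is always $O(T)$, so events of probability $O(1/T)$ contribute $O(1)$ to the regret.

*Step 1.* We have $g^*-\kappa/2\le G(m_1)\le g^*$. By (3) and (A3), with probability at least $1-12/T$ the algorithm discards exactly when $g^*<c$. If $g^*<c$, then $V^*=0$ and the regret is $O(L)$. Assume from now on that $g^*>c$.

*Step 2.* By (3), $\mathrm{err}<m_2^{-A-1}$ except with probability $12e^{-m_2/32}=O(1/T)$. Since $\gamma>A$, the right side of (4) is then $o(1)$. On this event $\tilde t/t^\dagger\to1$ and $L|\tilde\alpha-\alpha|\to0$, uniformly over the class. Hence $s\asymp s_\alpha$.

*Steps 3 and 4.* Condition on any successful outcome of the first two steps. Step 3 uses fresh samples and has $m_3\asymp s^{1/(2\gamma)}$, so $\bar r(m_3)^2\lesssim1/s$. By (3) and (4),
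$$\mathbb E\log^2(\hat t/t^\dagger)\lesssim L^2m_3^{2\alpha}/s\asymp L^2s_\alpha^{\theta-1}.$$
The interval $[\tilde t/2,2\tilde t]$ contains $t^\dagger$, so projection does not increase this error. Moreover, $\tau\in[t^\dagger/4,4t^\dagger]$. It follows that $Q(\tau)\lesssim1+t^\dagger\log^2(\hat t/t^\dagger)$. Lemma EC.2 and (2) give $\mathbb E[V^*-V(\tau)]\lesssim\mathcal R_\alpha$.

If $c_{\rm tr}>0$, the pilots cost a further $O(\sqrt{t_A}+s_\alpha)$. This is $O(\mathcal R_\alpha)$, because in that case $\mathcal R_\alpha=s_\alpha\ge\sqrt{t_\alpha}$. $\square$

**Proof of Corollary 1.** Let $\Pi'=\{p\in\Pi:|g^*-c|\ge\kappa\}$ and $M=\lceil L^{1/4}\rceil$. Collect $\lceil L^{3/2}\rceil$ blocks of $M+1$ samples. For each $j\le M$, estimate $G(j)$ by training on the first $j$ samples of each block, scoring on its last sample, and averaging over blocks. By Hoeffding's inequality, all errors are at most $L^{-1/8}$ with probability $1-O(1/T)$.

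If some $\Gamma_p$ with $p\in\Pi'$ is within $L^{-1/8}$ of all the estimates, run LBE with $\gamma=\infty$. Otherwise run the one-shot rule of DPSS at time $\lceil T^{2/3}\rceil$.

Suppose $G=\Gamma_p$ for some $p\in\Pi'$. Then LBE is chosen with probability $1-O(1/T)$. The $O(L^{7/4})$ extra samples do not affect the $O(L^2)$ bound of Theorem 1. This case includes the ERM instances with such a curve, since they satisfy (A2) for some $D$ and LBE does not use $D$.

For any other fixed $G$, the compact sets $\{p\in\Pi':\max_{j\le k}|\Gamma_p(j)-G(j)|\le1/k\}$ decrease in $k$ and have empty intersection. One of them is therefore empty. For large $T$, the one-shot rule is then chosen with probability $1-O(1/T)$. On the ERM instances in the statement, its regret is $O(T^{2/3}\sqrt L)$ (DPSS, Theorem 2 and Proposition 2). $\square$

## EC.3. Proofs of the Lower Bounds

Throughout, $\ell(\hat y,y)=\hat yy$ for $\hat y,y\in\{-1,1\}$. The label $Y$ is a fair sign and $f_I\equiv1$, so the incumbent has mean gain zero. For random signs with means $v$ and $v'$, the $\chi^2$ bound gives
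$$\mathrm{KL}\le\frac{(v-v')^2}{1-v'^2}\le3(v-v')^2\qquad\text{if }|v'|\le3/4.\tag{6}$$

### EC.3.1. A construction and a testing lemma

Call a curve $G=1/2-\phi$ *admissible* if $\phi$ is positive and continuous on $[1,\infty)$, $\phi(1)\le2b$, and on each interval $[m-1,m]$ the function $\phi$ is a multiple of $x^{-\beta}$ for some $\beta\in[a,A]$. Put
$$\mu(1)=G(1),\qquad \mu(m)=mG(m)-(m-1)G(m-1)=\frac12-\int_{m-1}^m(x\phi(x))'\,dx\quad(m\ge2).$$
Since $|(x\phi)'|\le2b(1+A)=1/4$, every $\mu(m)$ lies in $[1/4,3/4]$.

Define a chain of signs, independent of $Y$, by the update used in reservoir sampling (Vitter 1985). The sign $\xi_1$ has mean $\mu(1)$. For $m\ge2$, $\xi_m$ equals $\xi_{m-1}$ with probability $1-1/m$, and otherwise is a fresh sign with mean $\mu(m)$.

The instance $I(G)$ has features $X=(Y\xi_m)_{m\ge1}$. On any training set of size $m$, its learner returns the classifier $x\mapsto x_m$. The learner does not depend on $G$.

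**Lemma EC.4.** *In $I(G)$, $g(f_m)=G(m)$ deterministically. For admissible $G_0$ and $G_1$, let $\delta=G_1-G_0$ and $w_m=\sup_{m-1<x<m}(|\delta(x)|+x|\delta'(x)|)$. For every $k\ge1$, the two laws of $(Y,(\xi_m)_{m\ge k})$ satisfy, in either order,*
$$\mathrm{KL}\le3\delta(k)^2+3\sum_{m>k}\frac{w_m^2}{m}.$$

*Proof.* The gain of $f_m$ is $\xi_m$, and $m\,\mathbb E\xi_m=(m-1)\,\mathbb E\xi_{m-1}+\mu(m)$. Induction gives $\mathbb E\xi_m=G(m)$.

Apply the chain rule to the Markov chain started at $k$. By (6), $\xi_k$ contributes at most $3\delta(k)^2$. The two transition kernels at step $m$ share a component of weight $1-1/m$. By convexity of KL and (6), that step contributes at most $3(\mu_1(m)-\mu_0(m))^2/m\le3w_m^2/m$. The divergence for the infinite sequence is the limit of those for its finite prefixes. $\square$

**Lemma EC.5.** *Take two instances of $\mathcal P_\gamma$ with $g^*>c$ and oracle times $t^\dagger_-<t^\dagger_+$, both of order $t_\alpha$. Let $\bar t$ be the midpoint of these times and $h=(t^\dagger_+-t^\dagger_-)^2/t_\alpha$. Suppose that $\omega=o(h)$ in both instances.*

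*Take a budget $\bar s$ such that $\bar s=\infty$ or $c_{\rm tr}\bar s\gtrsim h$. Let $F$ be the event that $\tau>\bar t$ and the runs requested by time $\bar t$ have total size at most $\bar s$. If $F$ is determined by a record whose two laws have $\mathrm{KL}=O(1)$, then $R(T)\gtrsim h$ on one of the instances.*

*Proof.* By Lemma EC.2, discarding loses at least $\kappa T/2\gtrsim h$. Switching on the wrong side of $\bar t$ has $Q(\tau)\gtrsim h$, and so also loses $\gtrsim h$.

In the instance with the earlier oracle time, the shortfall on $F$ is therefore $\gtrsim h$. In the other instance, $F^c$ implies $\tau\le\bar t$ or $S>\bar s$, and again the shortfall is $\gtrsim h$. The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) gives $\mathbb P_-(F)+\mathbb P_+(F^c)\ge\frac12e^{-\mathrm{KL}}$. Since shortfalls are nonnegative, the claim follows. $\square$

Every record below includes the algorithm's own randomness, which adds nothing to the divergence.

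### EC.3.2. Proof of Theorem 2

*The two curves.* Let $s=s_\alpha$, $m_0=\lceil s^{1/(2\gamma)}\rceil$ and $\varepsilon=\varepsilon_0m_0^\alpha/\sqrt s$, where $\varepsilon_0>0$ is a small constant. Then $\varepsilon^2\asymp s^{\theta-1}$ and $\varepsilon L\to0$. Define the admissible curves
$$G_0(x)=\tfrac12-bx^{-\alpha},\qquad G_1(x)=\tfrac12-bx^{-\alpha}\min\{1,(m_0/x)^\varepsilon\}.$$
Both are increasing and satisfy (A3), and $G_0$ is an exact power law. The curve $G_1$ has parameters $(1/2,\ bm_0^\varepsilon,\ \alpha+\varepsilon)$, which lie in $\Pi$ for large $T$. Its remainder is $r(x)=bx^{-\alpha}((m_0/x)^\varepsilon-1)$ for $x\le m_0$ and zero afterwards.

If $\gamma=\infty$, then $m_0=1$ and $r\equiv0$. Otherwise $\varepsilon\le2^\gamma\varepsilon_0m_0^{\alpha-\gamma}$ and $m_0^\varepsilon\le2$. For $1\le x<m_0$, with constants independent of $\varepsilon_0$,
$$|r'(x)|\le C\varepsilon x^{-\alpha-1}\Big(1+\log\frac{m_0}x\Big)\le C'\varepsilon x^{-\alpha-1}\Big(\frac{m_0}x\Big)^{\gamma-\alpha}\le C''\varepsilon_0x^{-\gamma-1}.$$
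Thus (A1) holds if $\varepsilon_0$ is small.

The difference $\delta=G_1-G_0$ vanishes on $[1,m_0]$. For $x>m_0$, the inequality $1-y^{-\varepsilon}\le\varepsilon\log y$ gives
$$|\delta(x)|+x|\delta'(x)|\le C\varepsilon x^{-\alpha}\Big(1+\log\frac x{m_0}\Big)\le\frac{C'\varepsilon_0}{\sqrt s}\Big(\frac{m_0}x\Big)^{\alpha/2}.\tag{7}$$

*Separation of the oracle times.* Join the two parameter vectors by the path $(1/2,bm_0^y,\alpha+y)$ for $0\le y\le\varepsilon$. We have $\log m_0\le(2\gamma)^{-1}\log t_\alpha+\log2$ and $2\gamma>1$. Lemma EC.1 therefore gives $-du/dy\asymp L$ along the path. Since $\varepsilon L\to0$, both oracle times are of order $t_\alpha$, and their difference is of order $\varepsilon Lt_\alpha$. Hence
$$h\asymp\varepsilon^2L^2t_\alpha\asymp\mathcal R_\alpha,$$
and $\omega=o(h)$ by (2). It remains to realize the two curves with bounded divergence.

*Part (a), free retraining.* Use $I(G_0)$ and $I(G_1)$, for which (A2) is trivial. By Lemma EC.4 with $k=1$ and by (7), one complete sample has divergence at most
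$$\frac Cs\sum_{m>m_0}\frac{m_0^\alpha}{m^{1+\alpha}}\lesssim\frac1s.$$
Since $s=t_\alpha\asymp\bar t$, the first $\lfloor\bar t\rfloor$ samples have divergence $O(1)$. The learner is the same in both instances, so Lemma EC.5 applies with $\bar s=\infty$.

*Part (a), priced retraining.* Now the two instances share a data distribution and differ in their learners. Let $X$ be uniform on $[-1,1]$ and $Y=\operatorname{sign}X$, with $\operatorname{sign}0=1$. For $v\in[0,1]$, the classifier $f^v(x)=\operatorname{sign}(x-1+v)$ has gap $v$. Put $\sigma=\min\{1/4,\sqrt D\}$.

On a training set of size $m>s$, learner $j\in\{0,1\}$ returns $f^{G_j(m)}$. On a set of size $m\le s$, it draws a fresh sign $\chi$ and returns $f^v$, where
$$v=G_0(m)+\frac{\sigma\chi}{\sqrt m},\qquad \mathbb E\chi=\frac{\sqrt m\,\big(G_j(m)-G_0(m)\big)}\sigma.$$
By (7), $|\mathbb E\chi|\le C'\varepsilon_0\sqrt{m/s}/\sigma\le3/4$ for small $\varepsilon_0$. Also $v\in[1/8,3/4]$. Learner $j$ thus has curve $G_j$ and satisfies (A2). By (6), a run of size $m\le s$ has divergence $O(m/s)$.

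Record the interaction up to time $\bar t$ or termination. Stop the record earlier if the algorithm requests a run that would take the total size above $s$, and omit that run's output. This record determines the event $F$ of Lemma EC.5 with $\bar s=s$. The recorded runs have total size at most $s$, so by the chain rule the record has divergence $O(1)$. Since $c_{\rm tr}s\asymp\mathcal R_\alpha\asymp h$, the lemma applies.

*Part (b).* Let $X=(U,W)$, where $U$ is uniform on $[-1,1]$ and $W$ is independent of $U$ with $\mathbb P(W\ge x)=x^{1-\alpha}$ for $x\ge1$. Let $Y=\operatorname{sign}U$. The classifiers $\operatorname{sign}(U-v)$, $v\in[-1,1]$, form a class of VC dimension one that contains the incumbent.

Let $U_m^+$ be the smallest nonnegative value of $U$ in a training set of size $m$, or $1$ if there is none. Every threshold $v\in[0,U_m^+]$ makes no training error and has gap $1-v$. Moreover,
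$$\mathbb EU_m^+=\int_0^1(1-x/2)^m\,dx\ge\frac1{2m}.$$
The learner that selects
$$v=\frac{U_m^+}{2m\,\mathbb EU_m^+}\,\mathbb I\{W_1\ge m\},$$
where $W_1$ belongs to the first training sample, is therefore an ERM. It does not depend on $\alpha$. Its curve is exactly $1-\frac12m^{-\alpha}$, and $\operatorname{Var}g(f_m)\le\mathbb Ev\le1/(2m)$.

Compare the exponents $\alpha$ and $\alpha+t_\alpha^{-1/2}$. Since $\log W$ is exponential with rate $\alpha-1$, one sample has divergence $O(1/t_\alpha)$. Lemma EC.1 gives $h\asymp L^2$, while $\omega=1$. Lemma EC.5 with $\bar s=\infty$ completes the proof. $\square$

### EC.3.3. Proof of Theorem 3

In an instance $I(G)$, let $\xi_{i,m}$ be the chain attached to sample $i$, and put $O_i=(Y_i,(\xi_{i,m})_{m\ge\lceil i/\lambda\rceil})$. The $O_i$ are independent. Everything that a forward-only algorithm observes by time $t$ is a function of $O_1,\dots,O_t$ and its own randomness.

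If two admissible curves satisfy $|\delta(x)|+x|\delta'(x)|\lesssim\varepsilon x^{-\beta}$ for some $\beta>0$, Lemma EC.4 gives
$$\mathrm{KL}(O_i)\lesssim\varepsilon^2i^{-2\beta}.\tag{8}$$

*Part (a).* Let $H=\sum_{i\le t_\alpha}i^{-2\alpha}$ and $\varepsilon=H^{-1/2}\le1$. Use the curves $\frac12-bx^{-\alpha}$ and $\frac12-b(1+\varepsilon)x^{-\alpha}$.

By Lemma EC.1, their oracle times are of order $t_\alpha$ and differ by an amount of order $\varepsilon t_\alpha$. Thus $h\asymp t_\alpha/H\to\infty$, while $\omega=1$. By (8), the record $(O_i)_{i\le\bar t}$ has divergence $O(\varepsilon^2H)=O(1)$. Lemma EC.5 gives $R(T)\gtrsim t_\alpha/H$.

Finally, $H$ is of order $t_\alpha^{1-2\alpha}$, $L$ or $1$ when $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$, respectively.

*Part (b).* Let $J_\alpha=I(\frac12-bx^{-\alpha})$. Fix $\alpha\in(1/2,A]$ and $q\in(1/(1+\alpha),\,2/3)$. Choose $\alpha'\in(1/2,\alpha)$ with $q\alpha'<1/3$, and let $E=\{\tau\le T^q\}$.

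In $J_{\alpha'}$, discarding loses $\gtrsim T$. Switching on $E$ loses at least
$$\Lambda(\tau)-\Lambda(\lceil t^\dagger\rceil)\ge\tfrac12bT^{1-q\alpha'}-O(t_{\alpha'})\gtrsim T^{1-q\alpha'},$$
because $1-q\alpha'>2/3>1/(1+\alpha')$. The hypothesis $R(T)\le T^{2/3+o(1)}$ therefore forces $\mathbb P_{\alpha'}(E)\to0$.

Apply (8) with $\varepsilon=1$ and $\beta=\alpha'>1/2$. The laws of the entire sequence $(O_i)_{i\ge1}$ under $J_\alpha$ and $J_{\alpha'}$ have a finite divergence $K_0$ that does not depend on $T$. By data processing,
$$\mathbb P_\alpha(E)\log\frac1{\mathbb P_{\alpha'}(E)}\le K_0+\log2.$$
Hence $\mathbb P_\alpha(E)\to0$.

In $J_\alpha$ we have $t^\dagger=o(T^q)$, so Lemma EC.2 shows that the shortfall on $E^c$ is $\gtrsim T^q$. Therefore $R(T)\gtrsim T^q$ on $J_\alpha$. Since $q$ can be taken arbitrarily close to $2/3$, the claim follows. $\square$
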